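# Multiphoton enigma machines and the limits of data locking with linear optics

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum enigma machine encrypts a message by sending light through a secret interferometer. With a single photon its rate per mode vanishes as the interferometer grows, and with coherent states the strong locking rate never exceeds $\log_2 e$ bits per mode. We ask how much the machine can lock when it is fed photon-number states with $N$ photons per mode on average. Consider a noiseless channel, a sublinear key, and machines whose ciphertext, averaged over messages, does not depend on the key. We prove that the optimal strong locking rate is exactly

$$f(N)=N(\gamma-\ln N)+\sum_{j\ge2}\Big(\frac{N}{N+1}\Big)^{j}\ln j$$

nats per mode, where $\gamma$ is Euler's constant. This exceeds the upper bound for coherent states at every $N>0$. It grows like $\frac12\ln N$, which is half of the classical capacity. The main step shows that, to leading order in the number of modes, a Bose condensate minimizes the entropy of photon counts behind a Haar-random interferometer. If the averaged ciphertext may depend on the key, or if the machine may also squeeze and displace, the optimal rate is still $\frac12\ln N+O(1)$ for large $N$. We also give an achievable rate under loss, using a public classical channel and a key of linear length.

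## 1 Introduction

A classical cipher that hides a random message from an unbounded adversary needs about one bit of key for each bit of message [2]. A quantum cipher can do with far less, provided that the adversary must measure the ciphertext without knowing the key. This is quantum data locking [3, 4]. In its strongest form, a key of constant length protects a message of any length [5]. The guarantee concerns measurement outcomes and uniformly distributed messages, and it is not composable in general [6].

The best locking schemes use complicated many-qubit unitaries. Lloyd's quantum enigma machine [7] uses an interferometer instead. The sender places a photon in one of $n$ modes and mixes the modes in a way selected by the key. The receiver undoes the mixing and detects the photon. This design has since been simplified [8] and demonstrated [9], but it carries only $\log_2 n$ bits in $n$ modes.

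Guha *et al.* [1] defined locking capacities and examined whether laser light could repair this inefficiency. They found that coherent-state codewords lock at most $\log_2 e\approx1.44$ bits per mode against an adversary who holds the whole ciphertext, however bright the light. Unrestricted quantum operations can lock at the classical capacity, which grows logarithmically with the power.

Between these two cases lies the original machine, loaded with many photons. It still consists of number states, an interferometer and photon counters. How much can it lock?

Earlier work gives only small rates with a sublinear key. The qubit scheme of [5] and the two-basis scheme of [10] can be run with one photon in each group of $w$ modes. Any such encoding carries at most $(\log_2w)/w<0.54$ bits per mode. The closest work is that of Huang *et al.* [11], who proposed locking multiphoton states with random interferometers. They obtain a short key in the no-collision limit, where modes far outnumber photons and the rate per mode again vanishes. We know of no earlier study of the optimal rate at a fixed photon density, where photons bunch.

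## 2 Summary of results

Section 4 defines linear-optical enigma machines. We call a machine *key-concealing* if its ciphertext, averaged over messages, is the same for every key. This holds whenever the encryption unitaries map the span of equiprobable plaintext states to itself, as in the single-photon machine.

Section 5 proves an uncertainty relation. Send any state of about $Nw$ photons through a Haar-random interferometer on $w$ modes, and count the photons in each output. The counts have average entropy at least $wf(N)-o(w)$. Placing all the photons in one input mode attains this value. The result resembles the Lieb–Solovej theorem [13], which identifies the same minimizers, exactly, for the coherent-state measurement.

Section 6 shows that $f(N)$ is the strong locking capacity of key-concealing machines on a noiseless channel. Any lower rate is achieved with interferometers of a fixed size and $O(\sqrt n\log^2n)$ bits of key for $n$ modes. The table gives values in bits per mode.

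| Photons per mode $N$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Upper bound for coherent states [1] | 0.35 | 1.00 | 1.38 | 1.44 |
| Key-concealing linear optics | 0.43 | 1.57 | 3.26 | 4.95 |
| Classical capacity | 0.48 | 2.00 | 4.83 | 8.09 |

One photon per mode already locks more than coherent states can at any power.

Section 7 drops key concealment. We do not obtain the exact capacity there, but we show that the gain is at most $0.42$ bits per mode as $N\to\infty$. Allowing all Gaussian unitaries also gains only a constant.

Section 8 treats a pure-loss channel of transmissivity $\eta>1/2$, assisted by a public classical channel. As $N\to\infty$, the message rate can exceed the key rate by an amount approaching $\frac12\ln[\eta/(1-\eta)]$.

## 3 Notation

Entropies and rates are in nats. We write $h_2$ for the binary entropy, $h(\lambda)$ for the entropy of a Poisson variable of mean $\lambda$, and $g(N)=(N+1)\ln(N+1)-N\ln N$. Throughout, $\Xi$ is an exponential random variable of mean one, so that $\mathbb E\ln\Xi=-\gamma$ and $\mathbb E\,\Xi\ln\Xi=1-\gamma$.

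A *pattern* $x=(x_1,\dots,x_n)$ is a list of photon numbers, and $|x\rangle$ is the corresponding Fock state. The operator $a_v^\dagger$, linear in $v$, creates a photon in mode $v$. An interferometer is a unitary matrix $U$, acting on Fock space as $\hat U$. *Counting in the basis $U$* means measuring in the basis $\{\hat U|x\rangle\}$.

The space of $\ell$ photons in $w$ modes is $\mathcal S_{w,\ell}=\mathrm{Sym}^\ell(\mathbb C^w)$. A *condensate* is a state $\beta^{\otimes\ell}$ with $\beta$ a unit vector. Interferometers act irreducibly on $\mathcal S_{w,\ell}$, so the uniform mixture of condensates is maximally mixed.

We use three facts about variables with values in the nonnegative integers. The first two are standard maximum-entropy bounds [19].

**(E1)** $H(X)\le g(\mathbb EX)\le\ln[e(\mathbb EX+\frac12)]$.

**(E2)** If $\hat X$ is a real function of $Y$, then $H(X|Y)\le\frac12\ln\big[2\pi e\big(\mathbb E(X-\hat X)^2+\frac1{12}\big)\big]$.

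**(E3)** If $X,X'$ have means at most $\bar N$ and $\Pr\{X\ne X'\}\le\theta\le\frac12$, then for any $V$,
$$|H(X|V)-H(X'|V)|\le h_2(\theta)+\theta\,g(\bar N/\theta).$$

For (E3), bound $H(X|X')$ and $H(X'|X)$ by revealing whether the two variables differ and applying (E1) when they do. The right side vanishes as $\theta\to0$.

## 4 Review of quantum data locking

We adopt the strong form of locking from [1]. The adversary Eve receives everything that the sender Alice transmits, and security must hold for each of her measurement outcomes. The channel to the receiver Bob is noiseless until Section 8.

**Definition 1 (Strong locking protocol).** Let $M$ and $K$ be an independent uniform message and key, with $\ln|\mathcal M|=nR$. An $(n,R,\varepsilon)$ strong locking protocol encodes them in $n$-mode states $\rho_{m,k}$ such that:

1. Given $K$, Bob recovers $M$ with probability at least $1-\varepsilon$.
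2. For every measurement of the $n$ modes made without $K$, and every outcome $y$,
$$\sum_m\Big|\Pr\{M=m\,|\,y\}-\frac1{|\mathcal M|}\Big|\le\varepsilon .$$
3. The key length $\ln|\mathcal K|$ is $o(n)$.

A rate $R$ is achievable if $(n,R-\delta,\varepsilon)$ protocols exist for all $\delta,\varepsilon>0$ and all large $n$.

### 4.1 Linear-optical enigma machines

**Definition 2 (Linear-optical enigma machine).** A linear-optical enigma machine is a protocol of the form
$$\rho_{m,k}=\sum_x p(x|m,k)\,\hat U_k|x\rangle\langle x|\hat U_k^\dagger, \tag{1}$$
where each $U_k$ is an interferometer. It is *key-concealing* if $|\mathcal M|^{-1}\sum_m\rho_{m,k}$ does not depend on $k$.

Let $L_{\rm lin}(N)$ be the supremum of achievable rates for such machines when the mean photon number, averaged over $m$ and $k$, is at most $nN$. Let $L_{\rm con}(N)$ be the same supremum for key-concealing machines.

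Alice may use private randomness in choosing the pattern $X$. Bob loses nothing by counting in the basis $U_K$, which returns $X$.

Our upper bounds start from the following variant of the converse in [1].

**Lemma 3.** *For a protocol of the form (1), with arbitrary unitaries $\hat U_k$, the outcome $Y$ of any measurement by Eve satisfies*
$$(1-\tfrac32\varepsilon)\,nR\le H(X|YK)+\ln|\mathcal K|+2\ln2 .$$

*Proof.* The chain rule gives
$$nR\le I(M;Y)+H(K)+H(X|YK)+H(M|XK).$$
Condition 2 and continuity of entropy bound the first term by $\ln2+\varepsilon nR/2$. Bob's estimate is a random function of $(X,K)$, so Fano's inequality bounds the last term by $\ln2+\varepsilon nR$. ∎

## 5 Photon counting behind a random interferometer

Behind a large random interferometer, a condensate produces speckle. The intensity in each output is exponentially distributed, and given the intensity the count is Poisson. This suggests the definition
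$$f(N)=\mathbb E\,h(N\Xi).$$

**Proposition 4.** *The function $f$ is continuous, concave and increasing, and it equals the expression in the abstract. Moreover,*
$$f(N)>g(N)-\ln(1+N)\qquad\text{for all }N>0, \tag{2}$$
$$f(N)=\tfrac12\ln(2\pi eN)-\tfrac\gamma2+o(1)\qquad\text{as }N\to\infty. \tag{3}$$

The right side of (2) is the coherent-state bound of [1].

*Proof.* For $Z$ Poisson of mean $\lambda$,
$$h(\lambda)=\lambda-\lambda\ln\lambda+\mathbb E\ln Z!,\qquad h''(\lambda)=-\frac1\lambda+\mathbb E\ln\Big(1+\frac1{Z+1}\Big). \tag{4}$$
Since $\mathbb E(Z+1)^{-1}<1/\lambda$, the function $h$ is strictly concave. Being nonnegative, it is increasing. These properties and continuity pass to $f$.

Now let $Z$ be Poisson with the random mean $N\Xi$. Then $Z$ is geometric, with $\Pr\{Z\ge j\}=(N/(N+1))^j$. Averaging the first identity in (4) gives the formula in the abstract.

We also have $f(N)=g(N)-I(Z;\Xi)$. By Jensen's inequality, which is strict here,
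$$e^{I(Z;\Xi)}<\mathbb E\frac{p(Z|\Xi)}{p(Z)}=\frac{1+N}{1+2N}\sum_{j\ge0}\binom{2j}{j}\Big(\frac{N(1+N)}{(1+2N)^2}\Big)^j=1+N .$$
This proves (2).

Finally, $h(\lambda)-\frac12\ln(2\pi e\lambda)$ tends to zero as $\lambda\to\infty$. Its absolute value is at most a constant plus $\frac12\max\{0,-\ln\lambda\}$. Dominated convergence gives (3). ∎

Let $F(w,\ell)$ be the entropy of the counts of a condensate in $\mathcal S_{w,\ell}$, averaged over a Haar-random basis. The appendix proves that for all $w$ and $\ell$,
$$F(w,\ell)\le w\,f(\ell/w). \tag{5}$$
We now show that no state does much better than a condensate.

### 5.1 A single output mode

We need the quantum de Finetti theorem in the following form [15, 16]. For a state $\sigma$ on $\mathcal S_{d,\ell}$ with $\ell\ge1$, there is a mixture of condensates $\bar\sigma$ such that the $J$-photon marginals satisfy
$$\|\sigma^{(J)}-\bar\sigma^{(J)}\|_1\le 4dJ/\ell\qquad\text{for all }0\le J\le\ell. \tag{6}$$
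The mixing measure is the Husimi distribution of $\sigma$, so it does not depend on $J$.

This bound does not tend to zero when modes and photons are comparable in number. We therefore first reduce the number of modes. Separating the highly occupied modes from the others is a familiar device in mean-field theory [16]. Here we show that a random output mode cannot distinguish all the others from a single mode pointing in a random direction.

**Lemma 5.** *Fix $\bar N$. There is a sequence $\delta_w\to0$ with the following property. For $\ell\le\bar Nw$ and any state $\rho$ on $\mathcal S_{w,\ell}$, let $Z$ be the photon count in a uniformly random mode $v$. Then*
$$H(Z|v)\ge f(\ell/w)-\delta_w .$$

*Proof.* We may assume that $\ell\ge1$ and that $w$ is large. Put $r=\lfloor w^{3/7}\rfloor$. The form $y\mapsto\langle a_y^\dagger a_y\rangle_\rho$ is positive and has trace $\ell$. Let $P$ project onto its $r$ leading eigenvectors. Then
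$$\langle a_y^\dagger a_y\rangle_\rho\le\ell/r\qquad\text{for every unit vector }y\in\ker P. \tag{7}$$

*Step 1: averaging over the weakly occupied modes.* Let $E_j(v)$ project onto $j$ photons in mode $v$, and put $\pi_j(v)=\operatorname{Tr}\rho E_j(v)$. In normal order,
$$E_j(v)=\sum_{i\ge0}\frac{(-1)^i}{i!\,j!}(a_v^\dagger)^{i+j}a_v^{i+j},$$
and the sum is finite on $\mathcal S_{w,\ell}$. Differentiating in a direction $y$ gives
$$\partial_yE_j=a_y^\dagger[a_v,E_j]+\text{h.c.}=a_y^\dagger a_v(E_j-E_{j+1})+\text{h.c.}$$
For a unit vector $y\in\ker P$, the Cauchy–Schwarz inequality and (7) yield
$$|\partial_y\pi_j|^2\le\frac{4\ell}{r}\big[j\pi_j+(j+1)\pi_{j+1}\big].$$

Given $Pv$, the vector $v-Pv$ is uniform on a sphere of radius at most one in real dimension $2(w-r)$. The Poincaré inequality on this sphere bounds a variance by the mean squared gradient divided by $2(w-r)-1\ge w$. Put $\pi_j'=\mathbb E[\pi_j|Pv]$. Since $\mathbb E\sum_jj\pi_j=\ell/w$, we obtain
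$$\mathbb E\sum_j(\pi_j-\pi'_j)^2\le\frac{8\ell^2}{rw^2}\le\frac{8\bar N^2}{r}.$$
Apply Cauchy–Schwarz to the terms with $j<r^{1/3}$ and Markov's inequality to the rest. This gives
$$\mathbb E\,\|\pi-\pi'\|_1=O(\bar Nr^{-1/3}). \tag{8}$$

*Step 2: reduction to $r+1$ modes.* The distribution $\pi'$ is the count distribution of the state $\rho'$ obtained by averaging $\rho$ over all interferometers on $\ker P$. Decompose
$$\mathcal S_{w,\ell}=\bigoplus_{t=0}^{\ell}\mathrm{Sym}^{\ell-t}(\operatorname{ran}P)\otimes\mathrm{Sym}^{t}(\ker P).$$
By Schur's lemma, $\rho'$ is block diagonal and maximally mixed on each second factor. Hence there are positive operators $\rho_t$ with
$$\rho'=\mathbb E_y\,\sigma_y,\qquad \sigma_y=\bigoplus_t\rho_t\otimes|y\rangle\langle y|^{\otimes t},$$
where $y$ is a uniform unit vector in $\ker P$. Each state $\sigma_y$ occupies only the $r+1$ modes of $W_y=\operatorname{ran}P\oplus\mathbb Cy$.

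*Step 3: reduction to condensates.* Fix $y$ and $v$. Write the projection of $v$ onto $W_y$ as $\sqrt\tau\,v'$, with $v'$ a unit vector. Counting in mode $v$ tests each photon with $|v\rangle\langle v|$, whose compression to $W_y$ is $\tau|v'\rangle\langle v'|$. It is therefore equivalent to retaining each photon with probability $\tau$ and counting the retained photons in mode $v'$.

The number $J$ of retained photons has mean $\ell\tau$. By (6), replacing $\sigma_y$ with $\bar\sigma_y$ changes the count distribution by at most $4(r+1)\tau$ in the 1-norm. The average of this over $v$ is $4(r+1)^2/w$.

Together with (8), this shows that $\rho$ and the mixture of condensates $\mathbb E_y\bar\sigma_y$ have count distributions at average distance $O(w^{-1/7})$. By (E3) and concavity of entropy,
$$H(Z|v)\ge\mathbb E\,H\big(\mathrm{Bin}(\ell,b)\big)-o(1),$$
where $b=|v_1|^2$. The error depends only on $w$ and $\bar N$.

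*Step 4: the Poisson limit.* Let $G$ be an independent Gamma variable of shape $w$ and unit scale, so that $bG$ has the law of $\Xi$. By Le Cam's inequality, $\mathrm{Bin}(\ell,b)$ and $\mathrm{Poi}(\ell bG/w)$ can be coupled to differ with probability at most $\ell b^2+\ell b\,|G/w-1|$. The mean of this is at most $2\bar N/w+\bar N/\sqrt w$. A second use of (E3) finishes the proof. ∎

### 5.2 All output modes

**Theorem 6.** *Let $w\to\infty$ with $\ell/w\to N\in(0,\infty)$. Let $X$ be the pattern obtained by counting a state $\rho$ on $\mathcal S_{w,\ell}$ in a Haar-random basis $U$. Then*
$$\frac1w\min_\rho H(X|U)\longrightarrow f(N),$$
*and condensates attain the limit.*

*Proof.* The upper bound is (5). For the lower bound, reveal the columns $u_1,u_2,\dots$ of $U$ one at a time, counting the photons in each. Put $w_j=w-j+1$ and $\ell_j=X_j+\dots+X_w$.

Given the first $j-1$ columns and counts, the remaining state has exactly $\ell_j$ photons in $w_j$ modes. The column $u_j$ is uniform in the span of those modes and independent of that state. Lemma 5, with $\bar N=N+1$, gives
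$$H(X|U)=\sum_jH(X_j|X_{<j},u_{\le j})\ge\sum_j\mathbb E\big[f(\ell_j/w_j)\,\mathbf 1\{\ell_j\le\bar Nw_j\}\big]-\sum_j\delta_{w_j}. \tag{9}$$
The last sum is $o(w)$.

Averaged over $U$, the pattern $X$ is uniform, whatever $\rho$ is. Its coordinates are exchangeable and have a fixed sum, so their covariances are nonpositive. Each coordinate is a mixture of $\mathrm{Bin}(\ell,b)$ as in Step 4, and so has bounded variance. Thus $\ell_j/w_j$ has mean $\ell/w$ and variance $O(1/w_j)$.

It follows that the expectations in (9) tend to $f(N)$, uniformly over all $j$ with $w_j\ge\sqrt w$. The other expectations are nonnegative. ∎

## 6 The locking capacity of key-concealing machines

**Theorem 7.** *For every $N>0$,*
$$L_{\rm con}(N)=f(N).$$
*Every rate below $f(N)$ can be achieved with at most $nN$ photons in each codeword and $O(\sqrt n\log^2n)$ bits of key. The machine applies interferometers from a fixed finite list to groups of modes of a fixed size.*

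### 6.1 Sharing one interferometer among many cells

Theorem 6 does not yet give a short key, because an interferometer on $w$ modes has $w^2$ parameters. We divide the modes into *cells* and let many cells share one interferometer. The danger is that Eve's measurement may be entangled across those cells. We remove it by keeping secret which cells are grouped together.

The next lemma uses the chain-rule form of monogamy due to Brandão and Harrow [17].

**Lemma 8.** *Let $\mathcal U$ be a finite list of bases of $\mathbb C^D$ whose average outcome entropy is at least $s$ for every state. Let $p$ be prime, and take any state of $p^2$ copies of $\mathbb C^D$, indexed by the plane $\mathbb F_p^2$. Choose a line $\Lambda$ and a basis $U\in\mathcal U$ independently and uniformly, and measure every system on $\Lambda$ in the basis $U$. The outcomes satisfy*
$$H(X_\Lambda|\Lambda,U)\ge ps-\ln D .$$

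*Proof.* Fix a point $i$, and call its system $A$. The $p+1$ lines through $i$ are otherwise disjoint. We can therefore choose independent bases $U_1,\dots,U_{p+1}$ and measure the other systems on line $t$ in the basis $U_t$, for all $t$ at once. Call the outcomes $Z_t$, and put $Y_t=(U_t,Z_t)$. These records are classical, so
$$\sum_tI(A;Y_t|Y_{<t})=I(A;Y_1\cdots Y_{p+1})\le\ln D .$$

For a given $t$, let $X_i$ be the result of measuring $A$ in the basis $U_t$. Then
$$\begin{aligned}H(X_i|Y_t)&\ge H(X_i|Y_{\le t})\\&=H(X_i|U_t,Y_{<t})-I(X_i;Z_t|U_t,Y_{<t})\\&\ge s-I(A;Y_t|Y_{<t}).\end{aligned}$$
The first inequality holds because conditioning reduces entropy. The second uses data processing and the independence of $U_t$ from $(A,Y_{<t})$.

Thus, on average over the lines through $i$, the entropy of $X_i$ given the basis and the other outcomes on the line is at least $s-(\ln D)/(p+1)$. The joint entropy on a line is at least the sum of its $p$ such conditional entropies. Averaging over lines proves the lemma. ∎

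### 6.2 Achievability

We use the permutation extractors of [5, Section 2.4]. For fixed $\delta\in(0,1)$ there is a constant $c$ such that, whenever $\varepsilon'<1/2$ and $c\log_2(L/\varepsilon')\le\kappa\le L$, the following holds. There is a family of permutations of $\{0,1\}^L$, indexed by a seed of $O(\log(L/\varepsilon'))$ bits. If the input has min-entropy at least $\kappa$ bits and the seed is uniform and independent, then the first $\lfloor(1-\delta)\kappa\rfloor$ output bits are within total variation distance $\varepsilon'$ of uniform.

As in [5, 10], Alice runs the extractor backwards. The passage from Shannon entropy to min-entropy follows the martingale argument of [18].

*Proof of achievability in Theorem 7.* Fix $R<f(N)$ and $\varepsilon\in(0,1)$. By Theorem 6, there is a $w$ such that, with $\ell=\lfloor Nw\rfloor$, every state on $\mathcal S_{w,\ell}$ has Haar-average count entropy above $wR$. This entropy is uniformly continuous in the state and the basis. We may therefore replace Haar measure by the uniform distribution on a finite list $\mathcal U$, keeping the average entropy at least some $s>wR$.

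Use $T=\lfloor n/w\rfloor$ cells of $w$ modes and $\ell$ photons, leaving spare modes empty. Let $D=\dim\mathcal S_{w,\ell}$, so that there are $D^T$ patterns. Choose a prime $p$ between $\sqrt T/\ln T$ and twice that number.

*The key.* The main key $K_0$ assigns interferometers in rounds. In each round, arrange the first $p^2$ unassigned cells as $\mathbb F_p^2$. Fresh key selects a line and a member of $\mathcal U$, which is assigned to every cell on that line. Stop when fewer than $p^2$ cells remain, and assign the identity to these.

The number $J$ of rounds satisfies $T-p^2<Jp\le T$. Hence $K_0$ has $O(J\log p)=O(\sqrt n\log^2n)$ bits. The rest of the key is an extractor seed.

*The encoding.* Put $L=\lfloor\log_2(\varepsilon D^T)\rfloor$. Alice pads her message to $L$ bits with private random bits and applies the inverse extractor permutation. This gives an integer $z$ with $0\le z<2^L$. She draws $u$ uniformly from $[z2^{-L},(z+1)2^{-L})$ and encrypts the pattern with index $\lfloor D^Tu\rfloor$.

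For every key, $u$ is uniform on $[0,1)$ and the pattern is uniform. The averaged ciphertext is therefore maximally mixed on $\mathcal S_{w,\ell}^{\otimes T}$, so the machine is key-concealing.

Bob recovers the pattern exactly. It determines $z$ unless its interval contains a multiple of $2^{-L}$ in its interior. That event has probability at most $2^L/D^T\le\varepsilon$.

*Security.* Fix an outcome of Eve. Let $\omega$ be its POVM element, compressed to $\mathcal S_{w,\ell}^{\otimes T}$ and normalized to unit trace. By Bayes' rule, conditioned on this outcome:

- the whole key is still uniform;
- the pattern $X$ has the law $q_{K_0}$ obtained by counting $\omega$ in the basis selected by $K_0$;
- $u$ is uniform in the interval belonging to $X$.

In particular, the extractor seed remains independent of $(K_0,z)$.

Count $\omega$ one round at a time. Let $W_j$ be minus the logarithm of the probability of the counts in round $j$, given the earlier counts and the key up to round $j$. Conditioned on the earlier rounds, Lemma 8 shows that $W_j$ has mean at least $ps-\ln D$. Its conditional second moment is at most $(p\ln D+2)^2$, because $\Pr\{W_j>p\ln D+t\}\le e^{-t}$.

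The conditional means sum to at least $Ts-o(T)$. The centered sum is a martingale with variance $O(Jp^2)=o(T^2)$. Also $-\ln q_{K_0}(X)\ge\sum_jW_j$. For any fixed $\delta>0$, Chebyshev's inequality gives
$$\Pr\big\{q_{K_0}(X)>e^{-T(s-\delta)}\big\}=o(1),$$
uniformly in $\omega$.

By capping the large probabilities and redistributing the excess, we can replace each $q_{K_0}$ by a distribution bounded by $e^{-T(s-\delta)}$. The average change in total variation is $o(1)$. After the replacement, each value of $z$ has probability at most
$$e^{-T(s-\delta)}D^T2^{-L}\le(2/\varepsilon)\,e^{-T(s-\delta)}.$$

Apply the extractor property with $\varepsilon'=\varepsilon/4$ for each value of $K_0$. A message of $(1-\delta)T(s-\delta)-O(1)$ nats then has a posterior within $\varepsilon/2+o(1)$ of uniform in the 1-norm. For small $\delta$ and large $n$, this meets condition 2 at a rate above $R$. ∎

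### 6.3 Upper bound

Key concealment forces the ciphertext to have a simple form, whatever the codebook and the interferometers may be.

**Lemma 9.** *Let $\rho$ be the averaged ciphertext of a key-concealing machine. There is an orthogonal decomposition $\mathbb C^n=\bigoplus_iV_i$ such that every column of every $U_k$ lies in one of the $V_i$, and $\rho$ is a mixture of the maximally mixed states on the spaces $\bigotimes_i\mathrm{Sym}^{\ell_i}(V_i)$.*

*Proof.* The state $\rho$ is diagonal in the Fock basis of each $U_k$. It therefore commutes with $a_u^\dagger a_u$ for each column $u$ of each $U_k$, and with the total photon number.

Let $\mathfrak g$ be the set of complex matrices $A$ such that $\sum_{i,j}A_{ij}a_i^\dagger a_j$ commutes with $\rho$ on every sector of fixed photon number. This is a Lie algebra closed under adjoints. It contains all the projectors $uu^\dagger$.

Use the columns of one $U_k$ as coordinates. Then $\mathfrak g$ contains the diagonal matrices and is stable under commutators with them. Hence it is spanned by matrix units $e_{ij}$. The relation $e_{ij}\in\mathfrak g$ is reflexive and symmetric. It is transitive because $[e_{ij},e_{jl}]=e_{il}$ for $i\ne l$. So $\mathfrak g=\bigoplus_i\mathfrak{gl}(V_i)$ for an orthogonal decomposition of $\mathbb C^n$.

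A rank-one projector in this algebra is supported in a single block, which proves the statement about columns. The spaces $\bigotimes_i\mathrm{Sym}^{\ell_i}(V_i)$ are irreducible and pairwise inequivalent under $\mathfrak g$. Schur's lemma gives the statement about $\rho$. ∎

*Proof of the upper bound in Theorem 7.* Eve measures the total photon number $\ell_i$ in each $V_i$. She then measures each block with the POVM proportional to $|\beta\rangle\langle\beta|^{\otimes\ell_i}d\beta$.

By Lemma 9, given the key and the totals, the patterns in the blocks are independent and uniform. Eve's outcomes $\beta_i$ are therefore uniform. Given these outcomes too, the pattern in block $i$ has the count distribution of the condensate $\beta_i^{\otimes\ell_i}$. With $w_i=\dim V_i$,
$$H(X|YK)=\mathbb E\sum_iF(w_i,\ell_i)\le\mathbb E\sum_iw_if(\ell_i/w_i)\le nf(N).$$
The first inequality is (5). The second follows from the energy constraint, because $f$ is concave and increasing. Lemma 3 now gives $R\le f(N)$ as $n\to\infty$ and $\varepsilon\to0$. ∎

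**Remark 10.** The ratio $f(N)/g(N)$ tends to one as $N\to0$ and to one half as $N\to\infty$. In the first limit the shortfall is $1-\gamma$ nats per photon, the large-dimension accessible information of uniformly random pure states [14]. In the second, Eve finds each photon number to within about $\sqrt N$. She learns the leading half of its digits, and the machine locks the rest.

## 7 Upper bounds without key concealment

The factor of one half at high power does not depend on key concealment, or on the use of passive optics. Let $L_{\rm G}(N)$ be defined like $L_{\rm lin}(N)$, but with arbitrary Gaussian unitaries in (1). The energy constraint applies to the ciphertext.

**Theorem 11.** *For every $N>0$,*
$$f(N)\le L_{\rm lin}(N)\le\tfrac12\ln\big[2\pi e(N+\tfrac{13}{12})\big],\qquad f(N)\le L_{\rm G}(N)\le\tfrac12\ln\big[6\pi e(N+\tfrac12)\big].$$

*Proof.* The lower bounds follow from Theorem 7. For the upper bounds, let Eve heterodyne every mode. By Lemma 3 it suffices to bound $H(X|YK)\le\sum_jH(X_j|YK)$.

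Fix a key. Its unitary acts on the quadratures as $\xi\mapsto S\xi+d$, with $S$ symplectic and with vacuum variance $\frac12$. Let $t_j$ be half the trace of the $j$th diagonal $2\times2$ block of $S^TS$. The uncertainty principle gives $t_j\ge1$. Put
$$\nu_j=\mathbb E[X_j|K]+\tfrac12,\qquad c_j=\nu_jt_j .$$
The mean photon number for this key is $\sum_jc_j+\frac12|d|^2-\frac n2$. Hence the average of $c_j$ over modes and keys is at most $N+\frac12$.

The law of $Y'=S^{-1}(Y-d)$ is the Wigner function of $|X\rangle$ convolved with a Gaussian of covariance $\frac12(S^TS)^{-1}$. Since $S$ is symplectic, the $j$th block $\Sigma_j$ of this covariance has trace $t_j$.

The Wigner function of $|x_j\rangle$ is rotationally symmetric, and under it $\frac12|\xi_j|^2$ has mean $x_j+\frac12$ and second central moment $\frac14$. Therefore $\hat X_j=\frac12(|Y_j'|^2-1-t_j)$ is an unbiased estimate of $X_j$, with mean squared error
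$$\tfrac14+c_j+\tfrac12\operatorname{Tr}\Sigma_j^2. \tag{10}$$

For an interferometer, $\Sigma_j=\frac12I$, and (10) equals $\mathbb E[X_j|K]+1$. Then (E2) and concavity give the bound on $L_{\rm lin}$.

For a general Gaussian unitary there are two cases. If $t_j\le2\nu_j$, then (10) plus $\frac1{12}$ is at most $\frac13+2c_j\le3c_j$, and we apply (E2). If $t_j>2\nu_j$, then (E1) bounds the entropy by $\ln(e\nu_j)\le\frac12\ln(e^2c_j/2)$. In both cases the conditional entropy for this key is at most $\frac12\ln(6\pi e\,c_j)$. Concavity gives the bound on $L_{\rm G}$. ∎

By (3), the two bounds on $L_{\rm lin}(N)$ differ by $\gamma/2+o(1)$ nats as $N\to\infty$, and $\gamma/2$ nats is less than $0.42$ bits.

## 8 A protocol for the pure-loss channel

Following [11, 12], one can also allow a key of linear length and ask by how much the message exceeds it. Suppose that Bob receives the light through a pure-loss channel of transmissivity $\eta\in(0,1)$, while Eve still obtains the channel input. Suppose also that Alice has a noiseless public classical channel.

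**Corollary 12.** *Let $Z$ be geometric with mean $N$, and let $B$ be $\mathrm{Bin}(Z,\eta)$. In this setting, conditions 1 and 2 of Definition 1 can be met at any message rate below $f(N)$ and any key rate above $H(Z|B)$. Moreover,*
$$\liminf_{N\to\infty}\big[f(N)-H(Z|B)\big]\ge\frac12\ln\frac{\eta}{1-\eta}.$$

*Proof.* Use the machine of Section 6.2. Uniform loss commutes with interferometers, so Bob's counts are binomial thinnings of Alice's pattern. The cells are independent and identically distributed.

As $w\to\infty$, the photon number in one mode converges in total variation to $Z$, by Step 4 of Lemma 5. Subadditivity and (E3) then bound the entropy of a cell's pattern, given Bob's counts, by $w[H(Z|B)+o(1)]$.

By the Slepian–Wolf theorem [19], a classical message at any higher rate lets Bob recover the pattern. Alice sends this message under a one-time pad. The public string is independent of $M$ and of the optical ciphertext, so security is unchanged.

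Given $B$, the number $Z-B$ is negative binomial, with variance
$$\frac{(B+1)\zeta}{(1-\zeta)^2}\le(B+1)\frac{1-\eta}{\eta^2},\qquad\zeta=\frac{(1-\eta)N}{N+1}.$$
Also, $B$ is geometric with mean $\eta N$, so it is stochastically dominated by $(\eta N+1)\Xi$. Apply (E2) for each value of $B$ and use dominated convergence. This gives
$$H(Z|B)\le\frac12\ln\Big(2\pi eN\,\frac{1-\eta}{\eta}\Big)-\frac\gamma2+o(1).$$
Subtracting this from (3) proves the claim. ∎

For $\eta>1/2$, this gain is half of the unconstrained quantum capacity of the channel [20]. We do not claim that it is optimal.

## 9 Conclusion

Number states, interferometers and photon counters can lock an unbounded number of bits per mode with a sublinear key. On a noiseless channel, the best key-concealing machine locks exactly $f(N)$ nats per mode, the entropy of the shot noise in a speckle pattern. At high power this is half of the classical capacity, and no Gaussian encryption of number states improves that fraction.

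Several questions remain. We do not know whether $L_{\rm lin}(N)=f(N)$. A proof would need an attack that exploits whatever the ciphertext reveals about the key. Theorem 6 is asymptotic, and it would be useful to know whether condensates are exact minimizers for every $w$ and $\ell$. Our error estimates require very large cells, whereas an exact theorem would certify small interferometers. Finally, it is open whether a key of constant length can approach $f(N)$, and how much optical nonlinearity is needed to lock the other half of the classical capacity.

## Appendix: The count entropy of a condensate

We prove (5). The case $\ell=0$ is trivial, so let $\ell\ge1$. Given the basis, the counts $X_i$ are multinomial with probabilities $b_i=|\beta_i|^2$, where $\beta$ is a uniform unit vector. Their entropy is
$$-\ln\ell!-\ell\sum_ib_i\ln b_i+\sum_i\mathbb E\ln X_i!\,.$$
The sequence $\ln j!$ is convex, and a binomial variable is dominated in convex order by the Poisson variable with the same mean. Stirling's bound gives $\ln\ell!\ge\ell\ln\ell-\ell+\frac12\ln(2\pi)$. Comparing with (4), we find
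$$F(w,\ell)\le w\,\mathbb E\,h(\ell b_1)-\tfrac12\ln(2\pi). \tag{11}$$

Jensen's inequality in (4), together with $\ln(1+1/y)\ge1/(y+\frac12)$, gives
$$h''(\lambda)\ge-\frac1\lambda+\frac1{\lambda+3/2}\ge-\frac{3}{2\lambda^2}.$$
So $t\mapsto h(\lambda t)-\frac32\ln t$ is convex.

Let $G$ be an independent Gamma variable of shape $w$ and unit scale. The standard digamma estimate gives
$$-\mathbb E\ln(G/w)\le\frac1{2w}+\frac1{12w^2}\le\frac7{12w}.$$
Jensen's inequality with $t=G/w$ therefore yields $h(\lambda)\le\mathbb E\,h(\lambda G/w)+\frac7{8w}$. Since $b_1G$ has the law of $\Xi$, substitution in (11) gives
$$F(w,\ell)\le wf(\ell/w)+\tfrac78-\tfrac12\ln(2\pi)<wf(\ell/w).\qquad∎$$

## References

1. S. Guha, P. Hayden, H. Krovi, S. Lloyd, C. Lupo, J. H. Shapiro, M. Takeoka and M. M. Wilde, Quantum enigma machines and the locking capacity of a quantum channel, *Phys. Rev. X* **4**, 011016 (2014).
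2. C. E. Shannon, Communication theory of secrecy systems, *Bell Syst. Tech. J.* **28**, 656 (1949).
3. D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin and B. M. Terhal, Locking classical correlations in quantum states, *Phys. Rev. Lett.* **92**, 067902 (2004).
4. P. Hayden, D. Leung, P. W. Shor and A. Winter, Randomizing quantum states: constructions and applications, *Commun. Math. Phys.* **250**, 371 (2004).
5. O. Fawzi, P. Hayden and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, *J. ACM* **60**, 44 (2013).
6. R. König, R. Renner, A. Bariska and U. Maurer, Small accessible quantum information does not imply security, *Phys. Rev. Lett.* **98**, 140502 (2007).
7. S. Lloyd, Quantum enigma machines, arXiv:1307.0380.
8. C. Lupo, M. M. Wilde and S. Lloyd, Robust quantum data locking from phase modulation, arXiv:1311.5212.
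9. D. J. Lum *et al.*, A quantum enigma machine: experimentally demonstrating quantum data locking, arXiv:1605.06556.
10. A. Winter, Weak locking capacity of quantum channels can be much larger than private capacity, arXiv:1403.6361.
11. Z. Huang, P. P. Rohde, D. W. Berry, P. Kok, J. P. Dowling and C. Lupo, Photonic quantum data locking, *Quantum* **5**, 447 (2021).
12. C. Lupo and S. Lloyd, Quantum-locked key distribution at nearly the classical capacity rate, arXiv:1406.4418.
13. E. H. Lieb and J. P. Solovej, Proof of the Wehrl-type entropy conjecture for symmetric SU(N) coherent states, *Commun. Math. Phys.* **348**, 567 (2016).
14. R. Jozsa, D. Robb and W. K. Wootters, Lower bound for accessible information in quantum mechanics, *Phys. Rev. A* **49**, 668 (1994).
15. M. Christandl, R. König, G. Mitchison and R. Renner, One-and-a-half quantum de Finetti theorems, *Commun. Math. Phys.* **273**, 473 (2007).
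16. M. Lewin, P. T. Nam and N. Rougerie, Remarks on the quantum de Finetti theorem for bosonic systems, *Appl. Math. Res. Express* **2015**, 48; Derivation of Hartree's theory for generic mean-field Bose systems, *Adv. Math.* **254**, 570 (2014).
17. F. G. S. L. Brandão and A. W. Harrow, Quantum de Finetti theorems under local measurements with applications, *Commun. Math. Phys.* **353**, 469 (2017).
18. I. Damgård, S. Fehr, R. Renner, L. Salvail and C. Schaffner, A tight high-order entropic quantum uncertainty relation with applications, *CRYPTO 2007*.
19. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (2006).
20. M. M. Wolf, D. Pérez-García and G. Giedke, Quantum capacities of bosonic channels, *Phys. Rev. Lett.* **98**, 130501 (2007).
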